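# CONSERVATIVE INFERENCE FROM POSITIVE EXAMPLES BY ENUMERATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kapur and Bilardi characterized the indexed families that can be inferred from positive data by a conservative learner which is also (a) consistent and responsive, (b) responsive, (c) consistent, or (d) subject to no further constraint. A short common proof of these characterizations is given. The learner lists candidate languages in the order in which the data suggest them, and guesses the first candidate not yet refuted. This rule is automatically conservative, and it converges for the same reason as Gold's identification by enumeration. The theorems are obtained in their original form, with all guesses taken from the given indexing.

## 1 Introduction

In the model of Gold (1967), a learner reads the strings of an unknown language one at a time, and must eventually settle on an index for that language. The simplest of Gold's methods, *identification by enumeration*, guesses the first language in a fixed list that agrees with the data. On positive data it has a well-known defect: a proper superset of the target is never refuted, and so blocks every language listed after it.

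Angluin (1980) characterized learnability from positive data by means of finite *tell-tale* subsets. She also introduced *conservative* learners, which abandon a guess only when it is refuted. Kapur & Bilardi (1989) determined what such learners can learn.[^1] Their central result is that a family has a responsive, consistent and conservative learner exactly when one can compute a least upper bound for each finite sample, in such a way that every language of the family occurs as a value. They gave parallel results for the other combinations of constraints.

The work in these theorems lies in constructing the learner. Kapur and Bilardi transform the given function into a *special* one, build for each language a *reserved* set beyond which the new function is correct, and then derive a learner from the new function (their Propositions 3, 4, 11 and 12). The shortest earlier argument known to us is the tell-tale search used for their Theorem 6. That learner keeps its guess until it is refuted, and then looks for the least index $i$ whose tell-tale $T_i$ satisfies $T_i\subseteq S\subseteq L_i$, where $S$ is the data. To prove convergence, one shows that every wrong guess is abandoned, that the search is eventually bounded, and that the guesses below the bound run out. Tell-tale characterizations were developed further by Zeugmann, Lange & Kapur (1995) and de Jongh & Kanazawa (1996). Lange, Zeugmann & Zilles (2007) give a survey.

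Our observation is that identification by enumeration already suffices, provided the data supply the list. The least upper bounds computed from the finite subsets of the target include the target, and none is a proper superset of it. Listed in order of arrival, they therefore form a list free of the defect above. Special functions and reserved sets disappear. So do the rule for keeping the previous guess, the two-sided search and the bound on that search. The final guess is simply the first entry that contains the target.

Several earlier ideas are close to this one. Kapur and Bilardi's Proposition 7 uses enumeration for families with an effective topological sorting, although, as they point out, some learnable families have no such sorting. They also remark that avoiding overgeneralization is equivalent to conservative learning. Kötzing & Palenta (2014) prove equivalences of this kind for recursively enumerable languages, and the conservative partial learners of Gao, Jain & Stephan (2013) obey conditions like those we put on a list. Our contribution is only the shorter construction of the learners. The converse directions and the separating examples follow Kapur and Bilardi, and are included to make the proof complete.

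Section 2 fixes the definitions. In Section 3 we give the construction and settle case (a). Section 4 applies the same construction to cases (b), (c) and (d), and Section 5 compares the four cases. No earlier theorem is assumed.

[^1]: The journal version is Kapur & Bilardi (1995). Our statement numbers and comparisons of proofs refer to the 1989 report.

## 2 Background

Strings over a finite alphabet are ordered by length and then lexicographically. An *indexed family* $F=\{L_1,L_2,\ldots\}$ consists of non-empty languages for which "$x\in L_i$" is decidable from $x$ and $i$. We put $L_0=\emptyset$, and the index $0$ stands for "no guess".

A *sample* is a non-empty finite subset of a member of $F$. An index $i$ *covers* a set $X$ if $X\subseteq L_i$. This is decidable for finite $X$, and $0$ covers no sample.

A *presentation* of $L$ is an infinite sequence $s_1,s_2,\ldots$ whose set of terms is $L$. We write $S_n=\{s_1,\ldots,s_n\}$. At stage $n$, a *guessing algorithm* reads $s_n$ and outputs an integer $g_n\ge 0$. It is a *learner* for $F$ if, on every presentation of every $L\in F$, there is a stage $m$ with $L_{g_m}=L$ and $g_n\in\{g_m,0\}$ for all $n>m$. It is

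- *conservative* if $g_{n+1}=g_n$ whenever $g_n$ covers $S_{n+1}$;
- *consistent* if $g_n$ covers $S_n$ whenever $g_n\neq0$;
- *responsive* if $g_n\ne0$ for all $n$.

These requirements concern presentations of members of $F$. Likewise, a computable function on samples need not be defined on other sets.

An index $i$ is *safe* for a finite set $S$ if there is no $L\in F$ with
$$S\subseteq L\subsetneq L_i .$$
If $i\geq 1$ covers $S$ and is safe for $S$, then $L_i$ is called a *least upper bound* (l.u.b.) of $S$, and $S$ a *tell-tale* subset of $L_i$.

## 3 Conservative Learning with Responsiveness and Consistency

We start with the construction used throughout the paper.

**Definition 1.** A *lister* for $F$ is an effective procedure that reads a presentation and, at each stage, appends finitely many indices to the end of an initially empty list. On every presentation of every $L\in F$, it must satisfy two conditions:

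(i) an index of $L$ is eventually appended;

(ii) no index of a proper superset of $L$ is ever appended.

A *list algorithm* runs a lister and, at stage $n$, outputs the first entry of the list that covers $S_n$. If there is no such entry, it outputs a *default*, which may be $0$ or the first entry of the list.

**Proposition 1.** A list algorithm is a conservative learner for $F$.

**Proof.** Suppose that $g_n$ covers $S_{n+1}$. Then it covers $S_n$, so it is not a default. The entries ahead of it fail to cover $S_n$, hence also $S_{n+1}$, and new entries go behind it. Thus $g_{n+1}=g_n$.

Let $L$ be the language presented. By (i), some entry ever appended covers $L$. By (ii), the first such entry is an index of $L$. Each of the finitely many entries ahead of it misses a string of $L$. Once those strings have been read and this entry has been appended, it is output at every stage. □

The converse directions rest on a standard observation.

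**Proposition 2.** If a conservative learner for $F$ outputs $i$ after reading a sequence whose terms form the sample $S$, then $i$ is safe for $S$.

**Proof.** Suppose that $S\subseteq L\subsetneq L_i$ with $L\in F$. Extend the sequence to a presentation of $L$. The learner repeats the wrong guess $i$ forever, a contradiction. □

**Definition 2.** An *l.u.b. function* $f$ assigns to each sample $S$ an index that covers $S$ and is safe for $S$. It is *full-range* if every $L\in F$ equals $L_{f(S)}$ for some sample $S\subseteq L$.

**Theorem 1.** (Kapur & Bilardi (1989), Theorem 2) An indexed family has a responsive, consistent and conservative learner if and only if it has a computable full-range l.u.b. function.

**Proof.** Given $f$, append at stage $n$ the values $f(T)$ for all non-empty $T\subseteq S_n$. On a presentation of $L$, the sets $T$ so used are exactly the non-empty finite subsets of $L$. Hence full range gives (i), and safety gives (ii). By Proposition 1, the list algorithm is a conservative learner. Since $f(S_n)$ covers $S_n$, the default is never used, so the learner is responsive and consistent.

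Conversely, given such a learner, let $f(S)$ be its output after reading $S$ in increasing order. This index covers $S$, and is safe for $S$ by Proposition 2. For finite $L\in F$, these two facts give $L_{f(L)}=L$. For infinite $L\in F$, present $L$ in increasing order. Every guess is then a value of $f$ on a subset of $L$, and some guess is correct. □

The learner can also be written as one formula. Let $W_j$ consist of those $s_b$ for which the $b$th binary digit of $j$, counted from the right, is $1$. Appending $f(W_j)$ for $2^{n-1}\le j<2^n$ at stage $n$ gives
$$g_n=f(W_j),\qquad\text{where } j\geq 1 \text{ is least such that } S_n\subseteq L_{f(W_j)} .$$

Kapur and Bilardi's Proposition 4 also minimizes over finite sets, but in an order fixed before any data arrive. A newly seen set can then overtake an unrefuted guess. For example, take $L_1=\{a,b,c\}$ and $L_2=\{a,b,d\}$, with $f(\{b\})=1$, $f(\{a\})=2$, and $\{b\}$ first in the fixed order. On input $a,b$ the minimization yields $2$ and then $1$, so a further step is needed to make it conservative. Listing in order of arrival removes the need for that step.

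## 4 Conservative Learning with Fewer Constraints

A learner that may abstain, or may guess inconsistently, can postpone the correct guess until after it has seen all of a finite language. The characterizing functions therefore take a second argument.

**Definition 3.** A *safe function* $h$ assigns to each sample $S$ and each integer $k\ge1$ an index $h(S,k)\geq 0$ that is safe for $S$. It is *full-range* if every $L\in F$ equals $L_{h(S,k)}$ for some sample $S\subseteq L$ and some $k$. In Kapur and Bilardi's terminology, a safe function is

- a *pseudo multi-l.u.b. function* if it never takes the value $0$;
- an *incomplete multi-l.u.b. function* if every nonzero value $h(S,k)$ covers $S$.

**Theorem 2.** (Kapur & Bilardi (1989), Theorems 4 and 5) Let $F$ be an indexed family.

(1) $F$ has a responsive conservative learner if and only if it has a computable full-range pseudo multi-l.u.b. function.

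(2) $F$ has a consistent conservative learner if and only if it has a computable full-range incomplete multi-l.u.b. function.

**Proof.** Given $h$, append at stage $n$ the values $h(T,k)$ for all non-empty $T\subseteq S_n$ and all $k\le n$. Again full range gives (i) and safety gives (ii), so Proposition 1 applies. For (1), take the first entry as the default. It is positive, so the learner is responsive. For (2), take $0$ as the default, so that the learner is consistent.

Conversely, given a conservative learner, let $h(S,k)$ be its output after reading $S$ in increasing order, followed by $k-1$ more copies of the last string. By Proposition 2, $h$ is a safe function. If the learner is responsive, $h$ is never $0$. If the learner is consistent, every nonzero $h(S,k)$ covers $S$. Finally, present any $L\in F$ in increasing order, repeating the last string forever if $L$ is finite. Every guess is a value $h(S,k)$ with $S\subseteq L$, and some guess is correct. Thus $h$ is full-range. □

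The characterization by tell-tale subsets follows in the same way, and it also settles case (d).

**Definition 4.** A *full-range tell-tale set enumerator* is a partial computable map $i\mapsto T_i$ from positive indices to explicitly given finite sets, with two properties. Whenever $T_i$ is defined, it is a tell-tale subset of $L_i$. For every $L\in F$, the map is defined on at least one index of $L$.

**Theorem 3.** (Kapur & Bilardi (1989), Theorems 3(1) and 6) For an indexed family $F$, the following are equivalent.

(1) $F$ has a conservative learner.

(2) $F$ has a full-range tell-tale set enumerator.

(3) $F$ has a consistent conservative learner.

**Proof.** Assume (1). On input $i$, run the learner on each non-empty finite sequence of strings of $L_i$ in turn. Each run halts, because the sequence begins a presentation of $L_i$. At the first run whose last output is $i$, return the set of terms of the sequence as $T_i$. This is a tell-tale subset by Proposition 2. The search succeeds for some index of each $L\in F$, because $L$ is learned. This proves (2).

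Assume (2). Append at stage $n$ every $i\le n$ for which $T_i$ is computed within $n$ steps and $T_i\subseteq S_n$. On a presentation of $L$, the indices appended are exactly those with $T_i$ defined and contained in $L$. Hence full range gives (i), and the tell-tale property gives (ii). Proposition 1, with default $0$, yields (3).

Trivially, (3) implies (1). □

## 5 Relation between the Four Types of Learners

Let $\mathcal C_a,\mathcal C_b,\mathcal C_c,\mathcal C_d$ be the classes of indexed families learnable by conservative learners that are, respectively, responsive and consistent, responsive, consistent, and otherwise unconstrained. The examples below are Kapur and Bilardi's, slightly adjusted.

**Theorem 4.** (Kapur & Bilardi (1989), Theorem 3) $\;\mathcal C_a\subsetneq\mathcal C_b\subsetneq\mathcal C_c=\mathcal C_d$.

**Proof.** By definition $\mathcal C_a\subseteq\mathcal C_b\subseteq\mathcal C_d$, and by Theorem 3 $\mathcal C_c=\mathcal C_d$. For strictness, identify strings with natural numbers and put
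$$L_j=\{0\}\cup\{x: x>j\},\qquad F=\{L_j:j\ge1\},\qquad F'=F\cup\{\{1\}\}.$$
In both families, $\{j+1\}$ is a tell-tale subset of $L_j$. In neither does $\{0\}$ have an l.u.b., since the languages containing $0$ form an infinite descending chain.

By Theorem 3, $F\in\mathcal C_c$. Every positive index of $F$ covers $\{0\}$, so none is safe for $\{0\}$. By Theorem 2, $F\notin\mathcal C_b$.

By Theorem 1, $F'\notin\mathcal C_a$. If a sample $S$ of $F'$ has an element greater than $1$, let $m$ be the least such element and let $h(S,k)$ be the index of $L_{m-1}$. Otherwise let $h(S,k)$ be the index of $\{1\}$. The first value is safe because $m\in S$, and the second because $\{1\}$ has no proper subset in $F'$. The function $h$ is computable, positive and full-range, so $F'\in\mathcal C_b$ by Theorem 2. □
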